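# Sharp communication thresholds for late-phase distributed training of homogeneous neural networks with sparsified directed communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed gradient methods can save messages by using each link at iteration $k$ only with probability $q_k$. This paper determines how small $q_k$ may be when the method trains a homogeneous semialgebraic model, such as a deep ReLU network without biases. We use the logistic loss, full local subgradients and any constant step size. The positive results concern the late phase of training: the nodes start from a common parameter vector of large norm that classifies all the training data.

Without weight decay, the normalized iterates reach consensus and approach the Karush–Kuhn–Tucker (KKT) set of the global maximum margin problem if $q_k\,k\log k/\log\log\log k\to\infty$. If this ratio is bounded, there is a ReLU model on which the method almost surely loses a training sample forever. With weight decay $\beta\to0$ per iteration, a constant probability $q$ and a horizon of order $1/\beta$, the threshold is $q/\beta\to\infty$. Any fixed accuracy and confidence then require a number of messages that is independent of $\beta$. Both thresholds are sharp in the worst case over models, on every connected graph, for unidirectional and bidirectional communication.

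**Keywords:** Distributed optimization, Sparsified communication, Implicit bias, Homogeneous neural networks

## 1 Introduction

Fodor et al. [1] evaluate distributed methods in which each node is active at iteration $k$ with probability $p_k$. A link is then used with probability $q_k=p_k$ under unidirectional communication, and $q_k=p_k^2$ under bidirectional communication. On logistic losses they report very good running times for the decreasing schedule $p_k=1/(k+1)$. Their convergence theorem, however, requires strongly convex costs and probabilities that tend to one or stay bounded away from zero. This leaves open how little communication is really needed to train a classifier.

We answer this question for the late phase of training of homogeneous models, which may be nonconvex and nonsmooth. Throughout, the step size is constant and the nodes use full local subgradients. The contributions are as follows.

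1. **A general convergence theorem** (Theorem 2.1). Let $\beta\ge0$ be the weight decay per iteration and $\nu$ the degree of homogeneity. The relevant measure of time is approximately $\beta k+\nu^{-1}\log\log\min\{k,1/\beta\}$. Suppose that the nodes start near a common, sufficiently large separating vector. Then a bounded number of mixing events per unit of this time keeps them nearly in agreement forever. It also keeps them near the KKT set of the global margin problem, except during a bounded amount of that time. The mixing matrices need only be row stochastic with diagonals bounded away from zero.

2. **Two sharp thresholds** (Theorems 2.2 and 2.3). For such initial points, the critical link probability is of order $\log\log\log k/(k\log k)$ without weight decay. With small weight decay, over horizons of order $1/\beta$, it is of order $\beta$. Necessity is shown on a ReLU model with two parameters.

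3. **A separation from linear models** (Proposition 3.1). Logistic regression on separable data recovers from a long silence, whereas a ReLU model may not. Some schedules therefore give mean square convergence for every separable linear model and fail permanently on a ReLU model.

Table 1 applies Theorem 2.2 to the first order methods of [1], under the names used there.

**Table 1** Late-phase behavior without weight decay

| Method | $q_k$ | Expected messages per arc up to $k$ | Outcome |
|---|---|---|---|
| FBC, FBI, FUI | $\to1$ | $\sim k$ | approaches the KKT set |
| FUD | $(k+1)^{-1}$ | $\sim\log k$ | approaches the KKT set |
| FBD | $(k+1)^{-2}$ | $O(1)$ | fails on some ReLU model |

Subsection 1.1 reviews earlier work. Subsections 2.1 and 2.2 give the model and the algorithm, and Subsection 2.3 contains the theorems and their proofs. Section 3 draws comparisons, and Section 4 concludes.

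### 1.1 Related work

The method is a sparsified form of the distributed gradient method of [2]. Increasing and decreasing communication probabilities are analyzed for strongly convex costs in [3] and [4], respectively. For general costs with condition number $\kappa$, the optimal number of communication rounds grows as $\sqrt\kappa$ [5], and ProxSkip attains this order by communicating with probability $\kappa^{-1/2}$ [6].

On separable data, centralized gradient descent maximizes the margin of a linear classifier [7]. Lyu and Li [8] prove convergence to KKT directions for homogeneous networks once the loss is small. Small weight decay is studied in [9]. Schechtman and Schreuder [10] treat constant steps on nonsmooth homogeneous networks, on the event that the normalized margin stays bounded away from zero. These results concern a single machine. Here, positivity of the margin is deduced from the initial condition.

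The closest distributed results concern linear classifiers. Taheri and Thrampoulidis [11] study decentralized methods that communicate at every iteration. Zhu, Vardhan and Mazumdar [12] prove convergence to the global maximum margin direction with a fixed number of local steps. Crawshaw, Woodworth and Liu [13] bound the loss for any step size and any fixed communication interval. Deng, Kamani and Mahdavi [14] show that local steps minimize the training loss of sufficiently wide ReLU networks. We are not aware of a published margin result for nonlinear models with vanishing communication frequency.

The proofs borrow several ideas. The view of local training as a projection comes from continual learning [15], and the limiting dynamics is a sweeping process in the sense of Moreau [16]. Absorbing weight decay into a change of scale follows [17]. The passage from limit curves to iterates follows the differential inclusion method [18]. Lemma 2.5 adapts the classical perceptron argument, and Proposition 3.1 uses the split comparator of [19].

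## 2 Methods

### 2.1 Optimization and network models

Let $G$ be a connected undirected graph with $n\ge2$ nodes. Let $W$ be a symmetric stochastic matrix whose positive entries are those on the diagonal and on the edges of $G$. A finite set $S$ of samples is partitioned into sets $S_1,\dots,S_n$. The cost is $f=\sum_if_i$, where

$$f_i(x)=\sum_{a\in S_i}\ell(g_a(x))+\frac\tau n\|x\|^2,\qquad \ell(m)=\log(1+e^{-m}),\qquad x\in\mathbb R^s,\quad\tau\ge0. \tag{1}$$

The margin $g_a(x)$ is the label of sample $a$ times the output of the model. Linear margins give the test problem of [1].

**Assumption 2.1.** *Each $g_a$ is locally Lipschitz and semialgebraic. For a common $\nu\ge1$, $g_a(\lambda x)=\lambda^\nu g_a(x)$ for all $\lambda>0$. The set $\mathcal C=\{y: g_a(y)\ge1\text{ for all }a\}$ is nonempty.*

This covers ReLU networks of depth $\nu$ without biases that can fit the data. The maximum margin problem is to minimize $\|y\|^2/2$ over $\mathcal C$. With $\partial$ denoting the Clarke subdifferential, its KKT set is

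$$\mathcal K=\{y\in\mathcal C: y\in\mathcal N(y)\},\qquad \mathcal N(y)=\Big\{\sum_{a:\,g_a(y)=1}\lambda_a\zeta_a:\ \lambda_a\ge0,\ \zeta_a\in\partial g_a(y)\Big\}.$$

A sample with $g_a(y)=1$ is called *active* at $y$. Since $0\notin\mathcal C$, every point of $\mathcal K$ has an active sample. We write $\mathcal C_R=\{y\in\mathcal C:\|y\|\le R\}$.

The maps $\partial g_a$ are upper semicontinuous and have compact convex values. We also use three published facts about $g=g_a$.

- **(F1)** $\partial g(\lambda x)=\lambda^{\nu-1}\partial g(x)$ for $\lambda>0$, and $\langle\zeta,x\rangle=\nu g(x)$ for all $\zeta\in\partial g(x)$ [8].
- **(F2)** For fixed $y$, $\sup_{\zeta\in\partial g(x)}|g(y)-g(x)-\langle\zeta,y-x\rangle|=o(\|x-y\|)$ as $x\to y$ [20].
- **(F3)** Along an absolutely continuous curve $Y$, almost everywhere, $(g\circ Y)'=\langle\zeta,Y'\rangle$ for all $\zeta\in\partial g(Y)$ [18, Theorem 5.8].

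### 2.2 Algorithmic framework

Let $z_i^k$ be independent Bernoulli variables with mean $p_k$. Set $\xi_{ij}^k=z_j^k$ for unidirectional communication and $\xi_{ij}^k=z_i^kz_j^k$ for bidirectional communication. The arc from $j$ to a neighbor $i$ is *used* when $\xi_{ij}^k=1$, which has probability $q_k$. An iteration is *silent* if no arc is used.

Fix any step size $\alpha>0$. Put $\beta=2\alpha\tau/n$ and $\varphi(m)=1/(1+e^m)$. The first order method of [1] is

$$x_i^{k+1}=x_i^k-\sum_{j\ne i}W_{ij}\xi_{ij}^k(x_i^k-x_j^k)-\beta x_i^k+d_i^k,\qquad d_i^k\in\alpha\sum_{a\in S_i}\varphi(g_a(x_i^k))\,\partial g_a(x_i^k). \tag{2}$$

Let $2w$ be the minimum of $1/n$ and the positive entries of $W$, and assume $\beta\le w$. Then (2) has the form

$$x_i^{k+1}=(1-\beta)\sum_jA^k_{ij}x_j^k+d_i^k,\qquad A^k\text{ row stochastic},\quad A^k_{ii}\ge w. \tag{3}$$

In (2), a used arc has $A_{ij}^k\ge w$, and a silent iteration has $A^k=I$. A *run* is any sequence that satisfies (3), with arbitrary matrices of the stated kind. Its iteration counter may start at any $k_0$.

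**The clock.** With $1/0=\infty$, define

$$N_k=\min\{k,1/\beta\},\qquad\Lambda_k=\log N_k,\qquad r_k=\Lambda_k^{1/\nu},\qquad\theta_k=\log r_k-k\log(1-\beta).$$

The *clock length* of an interval $[k,t)$ is $\theta_t-\theta_k$. Put $h_k=\theta_{k+1}-\theta_k$. For $\Lambda_k\ge2$ and $t\ge k$,

$$\frac1{4\nu N_k\Lambda_k}\le h_k\le\frac3{N_k},\qquad\Lambda_k\le\Lambda_t\le e^{\nu(\theta_t-\theta_k)}\Lambda_k. \tag{4}$$

For the lower bound on $h_k$, use $h_k\ge1/(\nu(k+1)\log(k+1))$ if $k+1\le1/\beta$, and $h_k\ge\beta\ge1/(2N_k)$ otherwise. The upper bound follows from $h_k\le2\beta+1/k$.

The normalized iterates, and their joint distance to a set $\mathcal S$, are

$$y_i^k=x_i^k/r_k,\qquad D_k(\mathcal S)=\inf_{y\in\mathcal S}\max_i\|y_i^k-y\|.$$

We abbreviate $D_k(\{y\})$ to $D_k(y)$. A small $D_k(\mathcal C)$ means that the nodes nearly agree on a classifier of all the data.

**Mixing.** Let $\Phi(k',t)=A^{k'-1}\cdots A^t$, with $\Phi(t,t)=I$, and fix $\eta>0$. An iteration $t\in[k,k')$ *spreads* in this interval if all entries of $\Phi(k',t+1)$ are at least $\eta$. The interval is *mixing* if at least $N_k/\Lambda_k^2$ of its iterations spread. In the range $\Lambda_k\ge2$, an interval that contains a mixing interval is itself mixing.

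**Condition $M(\delta)$ from $k_0$.** *We have $\Lambda_{k_0}\ge1/\delta$, and every interval $[k,k')$ with $k\ge k_0$ and clock length at least $\delta$ is mixing.*

For small $\delta$, one exact averaging step per $\delta/3$ units of the clock supplies this mixing with $\eta=1/n$.

### 2.3 Convergence analysis

Constants may depend on the margins, $n$, $\alpha$, $w$ and $\eta$. They never depend on $\beta$ or on the particular matrices $A^k$.

**Theorem 2.1.** *Let Assumption 2.1 hold. For all $R,\varepsilon>0$ there are $\delta>0$ and $J<\infty$ with the following property. Suppose that a run satisfies $M(\delta)$ from $k_0$, and that $D_{k_0}(y^\circ)\le\delta$ for some $y^\circ\in\mathcal C_R$. Then:*

*(a) $D_k(\mathcal C)\le\varepsilon$ and $\max_i\|y_i^k\|\le\|y^\circ\|+\varepsilon$ for all $k\ge k_0$.*

*(b) The iterations with $D_k(\mathcal K)>\varepsilon$ are covered by at most $J$ intervals of clock length at most $2$.*

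*(c) If also $\beta=0$ and, for every $\delta'>0$, $M(\delta')$ holds from some iteration, then $D_k(\mathcal K)\to0$ and the norms $\|y_i^k\|$ have a common limit.*

The next two theorems concern the random method (2), with either type of communication.

**Theorem 2.2.** *Let $\tau=0$ and $\chi_k=q_k\,k\log k/\log\log\log k$.*

*(a) Let $\chi_k\to\infty$, let Assumption 2.1 hold, and let $y^\circ\in\mathcal C$. There are $\delta>0$ and an almost surely finite $\rho_0$ such that, whenever $\rho\ge\rho_0$ and $\max_i\|x_i^0-\rho y^\circ\|\le\delta\rho$,*

$$D_k(\mathcal K)\to0\qquad\text{and}\qquad f(x_i^k)=k^{-1+o(1)}\quad\text{for all }i.$$

*(b) Let $\chi_k$ be bounded. There are a two-parameter ReLU model satisfying Assumption 2.1 and a point $y^\circ\in\mathcal C$ with the following property. For every $\rho>0$, if $x_i^0=\rho y^\circ$ for all $i$, then almost surely one sample has margin zero at all nodes $j\ne1$ for all large $k$. In particular, $f(x_j^k)\ge\log2$ for these $j$ and $k$.*

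**Theorem 2.3.** *Let $\tau>0$ and $q_k=q$. Put $r=(\log(1/\beta))^{1/\nu}$, start all nodes at $ry^\circ$ with $y^\circ\in\mathcal C$, and define $D_k$ using $y_i^k=x_i^k/r$.*

*(a) Let Assumption 2.1 hold and fix $y^\circ$ and $\varepsilon>0$. There is $T_0$, and for every $T>0$ there are $\omega,\beta_0>0$, such that the following holds with probability at least $1-\varepsilon$ whenever $\beta\le\beta_0$ and $q\ge\omega\beta$. All iterations $k\le T/\beta$ satisfy $D_k(\mathcal C)\le\varepsilon$, and all but at most $T_0/\beta$ of them satisfy $D_k(\mathcal K)\le\varepsilon$.*

*(b) There are a two-parameter ReLU model satisfying Assumption 2.1 and a point $y^\circ\in\mathcal C$ with the following property. For every $\omega>0$, if $q\le\omega\beta$ and $\beta$ is small enough, then with probability at least $e^{-4n^2\omega}$ one sample has margin zero at all nodes $j\ne1$ at iteration $\lceil1/\beta\rceil$.*

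With $q=\omega\beta$ in part (a), each arc carries about $\omega T$ messages in expectation, however small $\beta$ is. For a fixed $T>1$, the failure probability tends to zero as $\beta\to0$, for all models and accuracies, exactly when $q/\beta\to\infty$.

We prove Theorem 2.1 first. The nodes cannot separate within a short clock time (Lemma 2.4), and mixing restores agreement and feasibility (Lemma 2.5). Hence all nodes follow one curve, along which the norm decreases (Lemma 2.6).

Fix a base iteration $k$. For $0\le\theta_t-\theta_k\le3$, put $X_i^t=e^{\theta_t-\theta_k}y_i^t$. By (3) and (F1),

$$X_i^{t+1}=\sum_jA_{ij}^tX_j^t+e_i^t,\qquad e_i^t=\sum_{a\in S_i}b_a^t\zeta_a^t,\qquad\zeta_a^t\in\partial g_a(X_i^t), \tag{5}$$

where

$$b_a^t=\frac\alpha{1-\beta}\big(r_te^{\theta_k-\theta_t}\big)^{\nu-2}\varphi\big(\Lambda_tg_a(y_i^t)\big).$$

If $\Lambda_k$ is large and $g=g_a(y_i^t)\ge0$, then

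$$\Lambda_t^{-2}N_t^{-g}\le b_a^t\le\Lambda_t^2N_t^{-g}. \tag{6}$$

Together with (4), this gives, for each fixed $\kappa>0$ and uniformly as $\Lambda_k\to\infty$,

$$g\ge\tfrac14\ \Longrightarrow\ b_a^t=o(1),\qquad g\ge1+\kappa\ \Longrightarrow\ b_a^t=o(h_t). \tag{7}$$

**Lemma 2.4.** *For all $R,\rho>0$ there is $\delta>0$ such that the following holds in every run. If $\Lambda_k\ge1/\delta$, $y\in\mathcal C_R$ and $D_k(y)\le\delta$, then all $X_i^t$ and $y_i^t$ with $0\le\theta_t-\theta_k\le\delta$ lie within $\rho$ of $y$.*

*Proof.* First fix $y$. For small $\lambda>0$, put $c=(1+\lambda)y$ and $\kappa=\nu\lambda/4$. Let $B$ be the closed ball with center $c$ and radius $2\lambda\|y\|$. For $X\in B$ and $\zeta\in\partial g_a(X)$, (F1) and (F2) give

$$\langle\zeta,c-X\rangle=\langle\zeta,y-X\rangle+\lambda\langle\zeta,y\rangle=g_a(y)-g_a(X)+\lambda\nu g_a(y)+o(\lambda).$$

We can therefore fix $\lambda$ so that $3\lambda\|y\|\le\rho/2$ and, on $B$,

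$$g_a(X)\ge\tfrac12,\qquad\langle\zeta,c-X\rangle\ge1+3\kappa-g_a(X). \tag{8}$$

Take $\delta\le\min\{1,\lambda\|y\|/2\}$ with $e^{-\nu\delta}\ge(1+\kappa)/(1+2\kappa)$. Let $L$ bound the subgradients on $B$.

Suppose that all $X_j^t$ lie in $B$. The point $X_i^{t+1}$ is a convex combination of the $X_j^t$ with $j\ne i$ and of

$$\tilde X=X_i^t+\sum_{a\in S_i}\tilde b_a\zeta_a^t,\qquad\tilde b_a=b_a^t/A_{ii}^t\le b_a^t/w.$$

We have

$$\|\tilde X-c\|^2\le\|X_i^t-c\|^2-\sum_{a\in S_i}\tilde b_a\Big(2\langle\zeta_a^t,c-X_i^t\rangle-L^2\sum_{a'\in S_i}\tilde b_{a'}\Big).$$

Since $g_a(y_i^t)\ge1/4$, (7) shows that every $\tilde b_a$ is $o(1)$. If $g_a(X_i^t)\le1+2\kappa$, the bracket is positive for large $\Lambda_k$, by (8). Otherwise $g_a(y_i^t)\ge1+\kappa$, and the corresponding term is $o(h_t)$.

Thus $\max_i\|X_i^t-c\|^2$ grows by at most $o(h_t)$ per step, and by $o(1)$ in total. It starts at no more than $\frac94\lambda^2\|y\|^2$. By induction, all $X_i^t$ stay in $B$ when $\Lambda_k$ is large. Decreasing $\delta$ ensures this, and also ensures $\|y_i^t-X_i^t\|\le\rho/2$.

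To obtain uniformity in $y$, let $\delta_y\le\rho$ be the constant for the point $y$ and accuracy $\rho/2$. Cover the compact set $\mathcal C_R$ by finitely many balls with centers $y$ and radii $\delta_y/2$, and take the smallest of these radii. □

**Lemma 2.5.** *For every $R$ there is $\delta_0\in(0,1/2]$ such that, for every $\rho>0$, the following holds when $\delta$ is small enough. If $M(\delta)$ holds from $k$ and $D_k(\mathcal C_R)\le\delta_0$, then some $t\ge k$ satisfies $\theta_t-\theta_k\le\rho$ and $D_t(\mathcal C)\le\rho$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of all $g_a$ on the ball of radius $R+1$. Take $\delta_0\le1/2$ from Lemma 2.4 for accuracy $1/(4L)$. Choose $y\in\mathcal C_R$ with $D_k(y)\le\delta_0$. During the next $\delta_0$ units of the clock, $g_a(y_i^t)\ge3/4$ and $g_a(X_i^t)\ge3/4$. By (F1),

$$\langle\zeta_a^t,y\rangle\ge\tfrac34\nu-\tfrac14\ge\tfrac12.$$

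Let $\mathcal V$ consist of $y$ and the $s$ vectors obtained by adding $1/(2L)$ to one coordinate of $y$. Then $\langle e_i^t,v\rangle\ge0$ for all $v\in\mathcal V$. Hence the bounded quantities

$$\mu_v(t)=\min_i\langle X_i^t,v\rangle$$

are nondecreasing in $t$.

In the rest of this proof, $o(1)$ refers to $\delta\to0$. The first $\min\{\delta_0,\rho\}$ units of the clock contain disjoint intervals with clock lengths in $[\delta,3\delta]$, whose number tends to infinity. All of them are mixing. On one of them, say $[k_1,k_2)$, every $\mu_v$ increases by only $o(1)$.

If $t$ spreads in this interval, then all entries of $\Phi(k_2,t)=\Phi(k_2,t+1)A^t$ are at least $\eta w$. Unrolling (5) from $t$ gives

$$\mu_v(k_2)-\mu_v(t)\ge\eta w\Big(\max_j\langle X_j^t,v\rangle-\mu_v(t)\Big).$$

Applying this to all $v\in\mathcal V$ shows that $\max_{i,j}\|y_i^t-y_j^t\|=o(1)$ at every spreading $t$.

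Unrolling (5) from $k_1$ gives

$$\mu_y(k_2)-\mu_y(k_1)\ge\frac\eta2\sum_{t\text{ spreading}}\ \sum_{a\in S}b_a^t.$$

There are at least $N_{k_1}/\Lambda_{k_1}^2$ spreading iterations. For small $\delta$, one of them therefore has $b_a^t\le\Lambda_{k_1}^2/N_{k_1}$ for all $a$. By (6) and (4), for all $i$ and $a\in S_i$,

$$g_a(y_i^t)\ge\frac{\Lambda_{k_1}-4\log\Lambda_t}{\Lambda_t}\ge1-o(1).$$

The nodes agree up to $o(1)$ at this iteration, so $g_a(y_1^t)\ge1-o(1)$ for every $a\in S$. By homogeneity, a multiple $(1+o(1))y_1^t$ belongs to $\mathcal C$. □

**Lemma 2.6.** *Consider runs indexed by $l$. Suppose that run $l$ satisfies $M(\delta_l)$ from $k_l$, where $\delta_l\to0$, and that $D_{k_l}(y^\circ)\to0$ for some $y^\circ\in\mathcal C$. Let $Y_i^l(\theta)=y_i^t$, where $t$ is the first iteration of run $l$ with $\theta_t-\theta_{k_l}\ge\theta$.*

*Along a subsequence, all $Y_i^l$ converge uniformly on $[0,2]$ to one continuous curve $Y$ in $\mathcal C$. Its norm is nonincreasing. On any nondegenerate interval where the norm is constant, $Y$ is constant and belongs to $\mathcal K$.*

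*Proof. Step 1: compactness.* Measure the clock from $k_l$. Put $R=\|y^\circ\|+1$ and take $\delta_0$ from Lemma 2.5. By Lemma 2.4 there is $\sigma\in(0,1]$, depending only on $R$, such that $D_t(y^\circ)\le\delta_0$ up to clock time $2\sigma$ for large $l$.

Given $\rho>0$, take $\delta'\le\min\{1/2,\sigma\}$ from Lemma 2.4. We claim that for all large $l$ and all $\theta\in[0,\sigma]$, some iteration $t_0$ with clock time in $[\theta-\delta'/2,\theta]$ satisfies $D_{t_0}(\mathcal C_R)\le\delta'$. If $\theta\le\delta'/2$, take $t_0=k_l$. Otherwise apply Lemma 2.5, with accuracy $\delta'/4$, at the first iteration with clock time at least $\theta-\delta'/2$. The resulting point of $\mathcal C$ has norm at most $\|y^\circ\|+\delta_0+\delta'\le R$, as claimed.

Lemma 2.4, applied at $t_0$, shows that on $[\theta,\theta+\delta'/4]$ all $Y_i^l$ lie within $\rho$ of a single point of $\mathcal C$. The functions are thus bounded, asymptotically equicontinuous and asymptotically equal. The Arzelà–Ascoli argument gives a common continuous subsequential limit $Y:[0,\sigma]\to\mathcal C$.

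*Step 2: direction of motion.* Fix $\bar\theta\in[0,\sigma]$. Call $v$ *admissible* if $\langle\zeta,v\rangle>0$ for all $\zeta\in\partial g_a(Y(\bar\theta))$ and all $a$ active at $Y(\bar\theta)$. Fix such a $v$, and consider iterations near $\bar\theta$ for large $l$.

By upper semicontinuity, the active samples contribute nonnegatively to $\langle e_i^t,v\rangle$. By (7), the other samples contribute $o(h_t)$ per step. So $\min_i\langle X_i^t,v\rangle$ is nondecreasing up to a total error $o(1)$. In the limit, $\langle e^\theta Y(\theta),v\rangle$ is nondecreasing near $\bar\theta$.

By (F1), all $v$ close to $Y(\bar\theta)$ are admissible. These vectors include a basis, so $Y$ has bounded variation. Take any Lipschitz parametrization of the graph of $Y$ with $\theta$ nondecreasing, for instance by arc length. Primes denote derivatives in this parameter.

Almost everywhere, $\langle Y'+\theta'Y,v\rangle\ge0$ for all admissible $v$. Adding small positive multiples of $Y$ extends this to all $v$ in the dual cone of $\mathcal N(Y)$. The cone $\mathcal N(Y)$ is closed, because it is either $\{0\}$ or generated by a compact convex subset of the hyperplane $\langle\cdot,Y\rangle=\nu$. Therefore

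$$Y'+\theta'Y\in\mathcal N(Y)\quad\text{almost everywhere.} \tag{9}$$

*Step 3: descent.* The function $g_a\circ Y$ attains its minimum wherever $a$ is active. By (F3), $Y'$ is therefore orthogonal to $\mathcal N(Y)$ almost everywhere. With (9), this yields

$$\|Y'\|^2+\theta'\langle Y,Y'\rangle=0.$$

Since $\theta'\ge0$, almost everywhere either $Y'=0$ or $\langle Y,Y'\rangle<0$. So the norm is nonincreasing, and a constant norm forces a constant curve. In the latter case, (9) at a point with $\theta'>0$ gives $Y\in\mathcal K$.

Finally, $\|Y(\sigma)\|\le\|y^\circ\|$. We can thus restart at $\sigma$ with the same constants, and cover $[0,2]$ in finitely many steps. □

*Proof of Theorem 2.1.* The norm takes only finitely many values on $\mathcal K$, which we call *critical*. Indeed, $\mathcal K$ is semialgebraic, so it has finitely many components, each connected by rectifiable paths [21]. Along a Lipschitz path $y$ in $\mathcal K$, the argument of Step 3 makes $y'$ orthogonal to $\mathcal N(y)$, which contains $y$. Hence $\|y\|$ is constant along the path.

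Take $\delta_0$ from Lemma 2.5 for radius $R+3$. We may assume $\varepsilon\le\delta_0$. Put $R_k=\|y_1^k\|$. Given $\delta_*>0$, call $k$ a *checkpoint* if $M(\delta_*)$ holds from $k$, $D_k(\mathcal C)\le\delta_*$ and $R_k\le R+1$.

We claim that there is $\gamma\in(0,\varepsilon)$ with the following property. For any finite set $\mathcal B$ of noncritical values and all small enough $\delta_*$, every checkpoint $k$ and every $t\ge k$ with $\theta_t-\theta_k\le2$ satisfy:

1. $D_t(\mathcal C)\le\varepsilon$ and $\max_i\|y_i^t\|\le R_k+\varepsilon/2$.
2. If $\theta_t-\theta_k\ge1$ and $R_k\le b\in\mathcal B$, then $R_t\le b$.
3. If $\theta_t-\theta_k\ge1$ and $D_{t'}(\mathcal K)>\varepsilon$ for some $t'\in[k,t]$, then $R_t\le R_k-\gamma$.

To prove this, take counterexamples with $\delta_*\to0$, and also $\gamma\to0$ in case 3. Pass to a subsequence on which the initial points converge, and apply Lemma 2.6. A violation of 1 contradicts uniform convergence to a curve in $\mathcal C$ with nonincreasing norm. A violation of 2 gives a curve of constant norm $b\in\mathcal B$ on $[0,1]$, which makes $b$ critical. A violation of 3 gives a curve of constant norm up to the limiting clock time of $t$. That curve is a constant point of $\mathcal K$, contradicting $D_{t'}(\mathcal K)>\varepsilon$.

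Choose a finite set $\mathcal B\subset(0,R+1]$ of noncritical values that meets every subinterval of $[0,R+1]$ of length $\gamma/4$. Then fix $\delta_*\le1/4$. Finally take $\delta\le\min\{\delta_*,\gamma/4\}$ so small that Lemma 2.5 applies with accuracy $\delta_*$.

Let $b(k)$ be the least element of $\mathcal B$ that is at least $R_k$. The iteration $k_0$ is a checkpoint, and $b(k_0)\le\|y^\circ\|+\gamma/2$. From the current checkpoint $k$, advance one unit of the clock. Statement 1 allows us to apply Lemma 2.5 there. This gives $t$ with $1\le\theta_t-\theta_k\le2$ and $D_t(\mathcal C)\le\delta_*$. By statement 2, $t$ is a checkpoint and $b(t)\le b(k)$.

Repeating this step divides the whole run into stages $[k,t)$, and statement 1 proves (a). By statement 3, $b(t)<b(k)$ in every stage that contains an iteration at distance more than $\varepsilon$ from $\mathcal K$. This proves (b) with $J=|\mathcal B|$.

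For (c), part (a) and Lemma 2.5 give arbitrarily late iterations with arbitrarily small $D_k(\mathcal C)$. We can restart at such an iteration with radius $R+3$ and any accuracy $\varepsilon'>0$. Part (b) then gives $D_k(\mathcal K)\le\varepsilon'$ eventually, so $D_k(\mathcal K)\to0$. Now every sufficiently late iteration can serve as a starting point. Part (a) gives $\limsup R_k\le\liminf R_k+\varepsilon'$, so the norms converge. □

The next lemma verifies mixing for random communication.

**Lemma 2.7.** *There are $\eta\in(0,1/n]$ and $c,K>0$, depending only on $W$, with the following property for (2). Let $[k,k')$ have clock length at least $\delta$, and let $\Lambda_k\ge K$. If $1\le\omega\le\Lambda_k$ and $q_t\ge\omega h_t$ throughout the interval, then it is mixing with probability at least $1-2e^{-c\omega\delta}$.*

*Proof.* List the $M=2(n-1)$ arcs of a spanning tree, first from the leaves to the root and then back. Every ordered pair of nodes is joined by a subsequence of this list.

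Suppose that $\sum_{t<t'<k''}q_{t'}\ge2M$. Starting at $t+1$, cut off $M$ consecutive segments, in each of which the probabilities sum to a number in $[1,2)$. With probability at least $2^{-M}$, the $j$-th listed arc is used in the $j$-th segment for every $j$. The number of nonsilent iterations in these segments has mean at most $2Mn^2$. It therefore exceeds $P=2^{M+2}Mn^2$ with probability at most $2^{-M-1}$.

So, with probability at least $c_0=2^{-M-1}$, all entries of the product over these segments are at least $\eta=w^P$. Further stochastic factors on the left preserve this bound, so it also holds for $\Phi(k'',t+1)$.

By (4), we can cut at least $\lfloor\omega\delta/2\rfloor$ consecutive pieces from $[k,k')$, with clock lengths in $[1/\omega,2/\omega]$. Each piece has $\sum q_t\ge1$ and contains at least $N_k/(3\Lambda_k)$ iterations. Form disjoint groups of $2M+1$ consecutive pieces.

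Each iteration in the first piece of a group spreads within that group with probability at least $c_0$. Hence, with probability at least $c_0/2$, a fraction at least $c_0/2$ of them spread. If $\Lambda_k\ge6/c_0$, one such group makes $[k,k')$ mixing. The groups are independent, so the failure probability is at most $(1-c_0/2)^{\lfloor\omega\delta/(4M+2)\rfloor}$. □

For the negative results, fix $\delta\in(0,1]$ and put

$$H=1+\frac{40}{w\delta},\qquad a_1=(1,H),\qquad a_2=(1,-1),\qquad u=(1,0).$$

Node 1 holds one sample with margin $\max\{0,\langle a_1,x\rangle\}$. Every other node holds one sample with margin $\langle a_2,x\rangle$. These are the margins of the one-filter ReLU model

$$(v,v')\mapsto\max\{0,\langle v,x\rangle\}-\max\{0,\langle v',x\rangle\}$$

on the positively labeled inputs $(a_1,0)$ and $(a_2,-a_2)$. Assumption 2.1 holds with $\nu=1$ and $u\in\mathcal C$.

**Lemma 2.8.** *Run (2) on this model with all nodes starting at $\rho u$, where $\rho>0$. There is $K$ such that the following holds. If $\Lambda_k\ge\max\{\rho,K\}$ and $[k,k')$ is silent with clock length at least $\delta$, then $\langle a_1,x_j^{k'}\rangle<0$ for all $j\ne1$. If, in addition, node 1 receives a message at iteration $k'$, then $\langle a_1,x_i^t\rangle<0$ for all $i$ and all $t>k'$.*

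*Proof.* Let $U_t$ be the maximum of $\langle a_l,x_i^t\rangle$ over all $i$ and $l\in\{1,2\}$. Every iterate has the form $x=\lambda_1a_1+\lambda_2a_2$ with $\lambda_1,\lambda_2\ge0$. Thus $\|x\|^2\le(\lambda_1+\lambda_2)U_t=\langle x,u\rangle U_t$, which gives $\|x_i^t\|\le U_t$.

Since $\langle a_1,a_2\rangle<0$, only steps along $a_l$ increase $\langle a_l,x\rangle$. For a constant $C$, it follows that

$$U_{t+1}\le(1-\beta)\max_{m\le U_t}\big(m+C\varphi(m)\big).$$

The inequality $e^{m+C\varphi(m)}\le e^m+e^C$ gives $e^{U_t}\le e^\rho+e^Ct$. If $\beta>0$ is small, then $(1-\beta)(m+C\varphi(m))\le m$ for $m\ge\log(1/\beta)$, so also $U_t\le\max\{\rho,\log(1/\beta)+C\}$. Together these yield, for a constant $C'$,

$$\|x_i^t\|\le U_t\le\Lambda_t+C'\qquad(t\ge k). \tag{10}$$

Write $\Lambda=\Lambda_{k'}$. We have $k'-k\ge\delta N_k/3$ and $k'-k\ge N_{k'}-N_k$, and hence $k'-k\ge\delta e^\Lambda/4$.

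Fix $j\ne1$. During the silence, $m=\langle a_2,x_j^t\rangle$ evolves by $m\mapsto(1-\beta)m+2\alpha\varphi(m)$. By (10), it starts above $-2\Lambda$. Put $b=(1-\delta/4)\Lambda$ and recall that $\beta\le e^{-\Lambda}$. For large $\Lambda$, a value $m\le b$ increases by at least $\alpha e^{-b}/2$, while a value $m>b$ is mapped above $b-1$. The interval is long enough for $m$ to pass $b$, so $\langle a_2,x_j^{k'}\rangle\ge b-1$.

Now $x_j^{k'}=\pi x_j^k+\lambda a_2$ for some $\lambda\ge0$, where $\pi=(1-\beta)^{k'-k}$. The definition of the clock gives $\pi\Lambda_k\le e^{-\delta}\Lambda\le(1-\delta/2)\Lambda$. By (10), for large $\Lambda$,

$$2\lambda\ge b-1-\pi(\Lambda_k+C')\ge\frac{\delta\Lambda}5,\qquad\langle a_1,x_j^{k'}\rangle\le\Lambda-(H-1)\frac{\delta\Lambda}{10}\le-\frac{3\Lambda}w.$$

If node 1 receives a message at $k'$, then every node gives weight at least $w$ to some node $j\ne1$. Thus $\langle a_1,x_i^{k'+1}\rangle\le(1-\beta)(-2\Lambda+C')+O(1)<0$ for all $i$. From then on, the subgradient of node 1's margin is zero. Averaging, weight decay and steps along $a_2$ all preserve the strict inequality. □

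*Proof of Theorem 2.2.* (a) Here $\theta_k=\nu^{-1}\log\log k$ and $h_k\le1/(k\log k)$. Fix $\delta'>0$ and consider the blocks

$$I_j=\{k:\ j\delta'/3\le\theta_k<(j+1)\delta'/3\}.$$

For large $j$, the block has clock length at least $\delta'/4$, and $\log\log\log k\sim\log j$ on it. Since $\chi_k\to\infty$, Lemma 2.7 applies with $\omega=8\log j/(c\delta')$. So $I_j$ fails to mix with probability at most $2j^{-2}$. Every late interval of clock length at least $\delta'$ contains a block. By the Borel–Cantelli lemma, almost surely, every $M(\delta')$ holds from some finite iteration $K_{\delta'}$.

Relabel the iterations so that the run starts at $k_0=\lceil e^{\rho^\nu}\rceil$. A relabeled interval $[k,k')$ of clock length at least $\delta'$ corresponds to the original interval $[k-k_0,k'-k_0)$. This contains $[k,k'-k)$, whose original clock length is at least $\delta'/2$ for large $k$. If also $k\ge K_{\delta'/2}$, it has at least $k/\log^2k$ spreading iterations.

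Thus the relabeled run satisfies each $M(\delta')$ from some iteration, and from $k_0$ itself when $\rho$ is large. Also $\rho/r_{k_0}\to1$ as $\rho\to\infty$. Theorem 2.1(c) applies if we take $\delta$ to be half of its constant for $R=\|y^\circ\|$ and $\varepsilon=1$. Since $r_{k+k_0}/r_k\to1$, the conclusion holds for the original labels. Finally, $\min_ag_a=1$ on $\mathcal K$, so $\min_ag_a(x_i^k)\sim\log k$. This gives the loss estimate.

(b) Let $\chi_k\le B$ for large $k$, with $B\ge1$. Put $\sigma=1/(4n^2B)$, and use the model of Lemma 2.8 with $\delta=\sigma/2$ and $y^\circ=u$. For large $j$, the block $\{k:j\sigma\le\log\log k<(j+1)\sigma\}$ has clock length at least $\delta$, and $\sum q_k\le2B\sigma\log j$ over it. It is silent with probability at least

$$\prod(1-n^2q_k)\ge\exp\Big(-2n^2\sum q_k\Big)\ge\frac1j.$$

The blocks are independent, so almost surely infinitely many are silent.

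If only finitely many iterations are nonsilent, the first assertion of Lemma 2.8 applies to all large $k'$, and we are done. Otherwise, infinitely many nonsilent iterations end a silent interval of clock length at least $\delta$. Condition on the set of nonsilent iterations. Their communication patterns remain independent, and each uses a prescribed arc into node 1 with probability at least $1/n^2$. So the second assertion of Lemma 2.8 almost surely applies at some iteration. □

*Proof of Theorem 2.3.* Start the counter at $k_0=\lceil1/\beta\rceil$. Then $r_k=r$ and $h_k\in[\beta,2\beta]$ throughout.

(a) Take $\delta$ and $J$ from Theorem 2.1, and put $T_0=2J$. Starting from $\theta_{k_0}$, divide the clock into blocks of width $\delta/3$. For small $\beta$, each has clock length at least $\delta/4$, and at most $6T/\delta+2$ of them meet the horizon. Since $q\ge(\omega/2)h_k$, Lemma 2.7 shows that these blocks are all mixing, except with probability at most

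$$2(6T/\delta+2)e^{-c\omega\delta/8}.$$

Choose $\omega\ge2$ to make this at most $\varepsilon$, and then take $\beta_0$ small enough.

After these blocks, replace every $A^k$ by the matrix with all entries $1/n$. This leaves the iterates within the horizon unchanged, and makes all later blocks mixing. The modified run satisfies $M(\delta)$, so Theorem 2.1(a) and (b) give the result.

(b) Use Lemma 2.8 with $\delta=1$, $y^\circ=u$ and $\rho=\log(1/\beta)$. The first $\lceil1/\beta\rceil$ iterations have clock length at least one. For small $\beta$, they are all silent with probability at least $(1-n^2q)^{2/\beta}\ge e^{-4n^2\omega}$. □

## 3 Results and Discussion

### 3.1 Comparison with logistic regression

For linear margins, no late-phase assumption is needed. Identify each sample with a vector, so that $g_a(x)=\langle a,x\rangle$, and assume $\|a\|\le1$ and $\mathcal C\ne\emptyset$. Let $u$ be the point of least norm in $\mathcal C$. Put $U=\|u\|^2$, $\gamma=1-\lambda_2(W)$ and $b=3\alpha|S|/w$.

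**Proposition 3.1.** *In this setting, run (2) from any initial point and let*

$$v_k=\frac1{n\Lambda_k^2}\,E\sum_i\|x_i^k-(\Lambda_k+b)u\|^2.$$

*There are constants $C,K$ such that, whenever $\Lambda_k\ge K$ and $q_k>0$,*

$$v_{k+1}\le e^{-2h_k}\left[v_k+h_k\left(\frac{C\log\Lambda_k}{\Lambda_k}+\frac{4nU^2h_k}{w\gamma q_k}\right)\right]. \tag{11}$$

*Proof.* Drop the index $k$. Put $\tilde\alpha=\alpha/(1-\beta)$, $\tilde d_i=d_i/(1-\beta)$ and $c=(\Lambda+b)u$. Define $c'$ and $\vartheta$ by

$$c'=\frac{(\Lambda_{k+1}+b)u}{1-\beta}=c+\vartheta u.$$

Since $\Lambda_{k+1}/(1-\beta)=e^h\Lambda$, we have $h\Lambda\le\vartheta\le2h\Lambda$ for large $\Lambda$.

Let $T_i=\sum_jA_{ij}\|x_j-x_i\|^2$. The variance identity and Jensen's inequality give

$$\|(Ax)_i-c'\|^2\le\sum_jA_{ij}\|x_j-c'\|^2-wT_i,\qquad\|(Ax)_i-x_i\|^2\le T_i.$$

By Young's inequality,

$$\|(Ax)_i+\tilde d_i-c'\|^2\le\sum_jA_{ij}\|x_j-c'\|^2-\frac w2T_i+2\langle\tilde d_i,x_i-c'\rangle+\frac3w\|\tilde d_i\|^2.$$

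We have $\|\tilde d_i\|\le2\alpha|S|$ and $\|\tilde d_i\|\le\langle\tilde d_i,u\rangle$, so the last term is at most $2b\langle\tilde d_i,u\rangle$. All margins at $c'-bu$ are at least $\Lambda$. By convexity, the last two terms together are therefore at most $2\tilde\alpha\sum_{a\in S_i}(1/N-\ell(m_a))$, where $m_a=\langle a,x_i\rangle$.

Let $\bar x$ be the mean of the $x_i$, and put $Z=\sum_i\|x_i-\bar x\|^2$ and $V=\sum_i\|x_i-c\|^2$. Conditionally on $x$, the matrix $E[A]$ is doubly stochastic and $E\sum_iT_i\ge2q\gamma Z$. The KKT conditions give $u=\sum_a\lambda_aa$ with $\lambda_a\ge0$ and $\sum_a\lambda_a=U$. Hence

$$\sum_i\|x_i-c'\|^2\le V+2n\vartheta\sum_a\lambda_a(\Lambda+b-m_a)+2n\vartheta U\sqrt Z+n\vartheta^2U.$$

For large $\Lambda$, the function $m\mapsto n\vartheta\lambda_a(\Lambda+b-m)-\tilde\alpha\ell(m)$ is increasing on $m\le\Lambda-2\log\Lambda$. Indeed, there $\varphi(m)\ge\Lambda^2/(2N)$, while $\vartheta\le6\Lambda/N$. So this function is bounded above by $O(\vartheta\log\Lambda)$ on the whole line. Moreover, $1/N\le4h\Lambda$ and

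$$2n\vartheta U\sqrt Z-wq\gamma Z\le\frac{n^2\vartheta^2U^2}{wq\gamma}.$$

Combining these estimates gives

$$E[V_{k+1}\mid x]\le(1-\beta)^2\left[V+O(h\Lambda\log\Lambda)+\frac{4n^2U^2h^2\Lambda^2}{wq\gamma}\right].$$

Dividing by $n\Lambda_{k+1}^2=n(1-\beta)^2e^{2h}\Lambda^2$ proves (11). □

If $\tau=0$ and $q_k\,k\log k\to\infty$, then (11) gives $v_k\to0$. The schedule $q_k=\log\log\log k/(k\log k)$ thus gives mean square convergence of the normalized iterates for every separable linear model. By Theorem 2.2(b), the same schedule almost surely fails forever on a ReLU model.

For $\tau>0$, let $x^*$ minimize $f$, and put $\Lambda=\log(1/\beta)$. Comparing $f(x^*)$ with $f(\Lambda u)$ gives $\|x^*\|^2\le\Lambda^2U+O(1)$ and $\ell(\langle a,x^*\rangle)=O(\beta\Lambda^2)$. Hence $x^*/\Lambda\to u$ as $\beta\to0$.

Now fix $\varepsilon\in(0,1)$, start from zero with the counter at $\lceil1/\beta\rceil$, and take $q=8nU\beta/(w\gamma\varepsilon^2)$. For all sufficiently small $\beta$, (11) gives mean square error at most $\varepsilon^2\|x^*\|^2$, averaged over the nodes, after $\lceil\beta^{-1}\log(4/\varepsilon)\rceil$ iterations. The expected number of messages per arc is

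$$O\!\left(\frac{nU\log(4/\varepsilon)}{w\gamma\varepsilon^2}\right).$$

This does not depend on the condition number, which is of order $1/\beta$. It is consistent with the lower bound of [5], because it concerns separable logistic losses at a fixed relative accuracy.

### 3.2 Comparison with centralized training

For smooth models, sparse communication preserves the whole limiting trajectory.

**Proposition 3.2.** *If the $g_a$ also have locally Lipschitz gradients, then the curve in Lemma 2.6 depends only on the margins and on $y^\circ$.*

*Proof.* Take two limit curves $Y$ and $\tilde Y$, and parametrize $(\theta,Y,\tilde Y)$ by arc length. By (9), $Y'+\theta'Y=\sum_a\lambda_a\nabla g_a(Y)$ with $\lambda_a\ge0$, where the sum is over active samples. By (F1), $\sum_a\lambda_a$ is bounded. For an active sample, $g_a(\tilde Y)\ge g_a(Y)$ implies $\langle\nabla g_a(Y),Y-\tilde Y\rangle\le C\|Y-\tilde Y\|^2$. The same estimates hold with the two curves exchanged. Thus $(\|Y-\tilde Y\|^2)'\le C'\|Y-\tilde Y\|^2$, and Gronwall's inequality gives $Y=\tilde Y$. □

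Lemmas 2.4–2.6 apply equally to a single node that holds all the data. So this curve is also the limit of centralized gradient descent. The graph, the partition of the data and any imbalance caused by one-way messages have no effect on it.

### 3.3 Unidirectional and bidirectional communication

The thresholds are the same for both protocols in terms of $q_k$, but they differ in terms of $p_k$. In the setting of Theorem 2.3, the critical activation probability is of order $\beta$ for unidirectional communication and $\sqrt\beta$ for bidirectional communication. Over $T/\beta$ iterations, at fixed accuracy and confidence, a node needs a bounded expected number of activations in the first case. In the second it needs order $\beta^{-1/2}$ in the worst case.

The failure of FBD in Table 1 is asymptotic. It does not dispute the timings in [1], which were obtained for regularized linear models at a finite tolerance. Replacing its schedule by $p_k=(k+1)^{-1/2}$ gives it the same guarantee as FUD.

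## 4 Conclusions

In the late phase of training a homogeneous model, the need for communication is governed by the weight decay and by the growth of the logarithm of the parameter norm. This yields link probability thresholds of order $\beta$ with weight decay, over horizons of order $1/\beta$, and $\log\log\log k/(k\log k)$ without it. Both are sharp in the worst case over models.

The constants for nonlinear models come from compactness and are not explicit. A KKT point need not maximize the margin globally. The analysis does not cover the early phase of training, stochastic gradients, or the second order methods of [1].
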